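# The Least Number of Criteria Needed to Describe an Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be the efficient set of a program with $k$ linear criteria and a compact convex feasible set $X$. This paper determines the least number of criteria of a compact convex program whose efficient set projects exactly onto $E$. Whatever $k$ may be, this number is $\kappa=1$ if $E$ is convex, $\kappa=2$ if $E$ is closed but not convex, and $\kappa=3$ otherwise. If both programs are semialgebraic, the number is $\max\{d+1,\kappa\}$, where $d$ is the dimension of the family of maximal efficient faces. A semidefinite program attains it when $X$ is a projection of a compact spectrahedron. If $X$ is a polytope given by $m$ inequalities, an explicit biobjective linear program with $4m+k$ inequalities suffices. The sets which arise as projections of efficient sets are also characterized, for compact semidefinite programs and for bounded rational linear programs of polynomial size.

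**Key words:** Efficient set, multiple objective programming, Benson's function, extended formulation, semidefinite programming.

## 1. Introduction and Preliminaries

When several objectives conflict, the alternatives worth considering are those at which no objective can be raised unless another is lowered. They form the efficient set $E$. A common way to choose among them is to maximize a further function $\varphi$ over $E$. This is a problem of global optimization, and the number $k$ of criteria is the customary measure of its difficulty. The case $k=2$ is treated as special and has methods of its own [1, 2].

The problem goes back to Philip [3] and Benson [4]. Dauer and Fosnaugh [5] use a function $g$ of Benson, which vanishes exactly on $E$, to replace it by a program with the two objectives $\varphi$ and $-g$. That program is in general not convex, it depends on $\varphi$, and its penalty may fail to be exact when the feasible set is not a polytope. This suggests a stronger question. How many criteria does a *convex* program need if its efficient set is to project exactly onto $E$, so that it serves for every $\varphi$ at once? Such a program will be called a lift of $E$.

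Earlier reductions of the number of criteria remove redundant objectives [6, 7], or pass to the rank of the criterion matrix by changing the ordering cone [8]. Basu, Ryan and Sankaranarayanan [9] determine which sets are projections of bilevel linear feasible regions. Murty [10] and Gärtner et al. [11] show that linear programs with one parameter can have exponentially many breakpoints. Sugishita and Carvalho [12] prove that bilevel linear programming is NP-hard with one upper-level variable, by extracting digits from that variable. These last three works are the closest precedents for the linear constructions below. They do not reproduce a given efficient set.

Here the least number of criteria is found for four classes of programs. Put $\kappa=1$ if $E$ is convex, $\kappa=2$ if $E$ is closed but not convex, and $\kappa=3$ otherwise. Let $d$ be the dimension of the family of maximal efficient faces (Definition 2.1).

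| Compact convex feasible set | Lifts allowed | Least number of criteria |
|---|---|---|
| arbitrary | all | $\kappa$ |
| semialgebraic | semialgebraic | $\max\{d+1,\kappa\}$ |
| projection of a compact spectrahedron | semidefinite | $\max\{d+1,\kappa\}$ |
| polytope | linear | $\kappa$, which is at most 2 |

In the last row two criteria can be reached with a lift of linear size. It is also shown that the sets with semidefinite lifts are exactly the nonempty bounded connected semialgebraic sets, and that small linear lifts are characterized by Boolean circuits. Both statements contrast with the known limits on formulations with a single criterion [13, 14].

Section 2 collects properties of Benson's function and of efficient faces. Section 3 presents three auxiliary programs, and Section 4 combines them to prove the results in the table. The size of linear lifts is the subject of Section 5.

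DEFINITION 1.1. Let $K$ be a set and $D:K\to R^l$. A point $w'\in K$ *dominates* $w\in K$ if $Dw'\geqslant Dw$ and $Dw'\neq Dw$. The set of points which are not dominated is the *efficient set* $E(K,D)$.

Throughout, $X\subseteq R^n$ is nonempty, compact and convex, $C$ is a $k$ by $n$ matrix, and $E=E(X,C)$. Data are real unless stated otherwise. The underlying problem is

$$(P)\qquad \sup\varphi(x)\quad\text{subject to}\quad x\in E.$$

DEFINITION 1.2. A *lift* of $S\subseteq R^n$ with $l\geqslant1$ criteria consists of a nonempty compact convex set $K\subseteq R^q$, an affine map $D:R^q\to R^l$ and a linear map $\pi:R^q\to R^n$ such that
$$\pi(E(K,D))=S.$$
The lift is *linear*, *semidefinite* or *semialgebraic* if $K$ is, respectively, a polytope, a spectrahedron (the solution set of a linear matrix inequality) or a semialgebraic set.

Given a lift of $E$, problem $(P)$ has the same value as the problem of maximizing $\varphi\circ\pi$ over $E(K,D)$, and the optimal solutions correspond under $\pi$.

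The following facts about semialgebraic sets are used [15, 16].

- Sets defined from them by first-order formulas are semialgebraic.
- Dimension is preserved by closure and by semialgebraic bijections.
- There are finitely many connected components, and each is connected by semialgebraic paths.
- A semialgebraic equivalence relation has a semialgebraic set of representatives. In particular, semialgebraic surjections have semialgebraic sections.
- A compact semialgebraic set has a semialgebraic triangulation in which a prescribed semialgebraic subset is a union of open simplices.
- A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities.

## 2. Benson's Function and the Efficient Faces

Let $e=(1,\ldots,1)^T$. For $z\in X$, Benson's function is
$$g(z)=\max e^TC(x-z)\quad\text{subject to}\quad Cx\geqslant Cz,\ x\in X.\tag{2.1}$$

PROPOSITION 2.1. [4, 5]. *The value $g(z)$ is zero if and only if $z\in E$, and every maximizer in (2.1) lies in $E$. In particular, each point of $X\setminus E$ is dominated by a point of $E$.*

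The next two propositions allow new variables to be attached to a program.

PROPOSITION 2.2. *Let $K$ and $K'$ be compact convex sets, let $D$ be affine, and let $\mu:K'\to K$ be a linear map whose image contains $E(K,D)$. Then $E(K',D\mu)=\mu^{-1}(E(K,D))$.*

*Proof.* If $\mu w$ is efficient, then so is $w$. Otherwise $\mu w$ is dominated by a point of $E(K,D)$, and that point is the image of a point of $K'$. □

PROPOSITION 2.3. *Let $K$ be a compact convex set with criteria $D$, let $z:K\to X$ be linear, and put*
$$K^+=\{(x,w)\in X\times K: Cx\geqslant Cz(w)\}.$$
*Give $K^+$ the criteria $Dw$, and either append $e^TC(x-z(w))$ as a new criterion or add a positive multiple of it to an old one. Then $x\in E$ whenever $(x,w)$ is efficient.*

*Proof.* If $x'$ dominates $x$, then $(x',w)$ lies in $K^+$ and dominates $(x,w)$. □

Remark 2.1. In [5] the function $g$ is minimized in order to drive $z$ toward $E$. In Proposition 2.3 it is maximized. The point $z$ may then wander over $X$, while $x$ stays in $E$.

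The following facts are classical. The argument for (a) and (b) follows an idea of Peleg [17].

PROPOSITION 2.4. *(a) $E$ is connected.*

*(b) If $E$ is closed, then $C(E)$ is a continuous image of $[0,1]$.*

*(c) If $k\leqslant2$, then $E$ is closed.*

*Proof.* Let $Y=C(X)$ and $N=C(E)$, so that $E=X\cap C^{-1}(N)$. Fix $\bar y$ strictly greater than every point of $Y$. For $y\in Y$ and $s\geqslant0$, let $\rho(y,s)$ be the point of $\{y'\in Y:y'\geqslant y-se\}$ nearest to $\bar y$. Then $\rho(y,s)\in N$.

The map $\rho$ is continuous at $(y,s)$ if $s>0$ or $y\in N$. Indeed, let $(y^j,s^j)\to(y,s)$ and let $y^*$ be a limit point of $\rho(y^j,s^j)$. Then $y^*\geqslant y-se$. If $s=0$ and $y\in N$, this gives $y^*=y=\rho(y,0)$. If $s>0$ and $0<\delta<1$, the point $(1-\delta)\rho(y,s)+\delta y$ is admissible for $(y^j,s^j)$ when $j$ is large. Hence it is no nearer to $\bar y$ than $y^*$ is. Letting $\delta\to0$ gives $y^*=\rho(y,s)$.

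For $y\in N$, the path $s\mapsto\rho(y,s)$ joins $y$ within $N$ to the point of $Y$ nearest to $\bar y$. Thus $N$ is connected. Since $X$ is compact, $C:E\to N$ is a closed map, and its fibers are convex. This proves (a).

If $E$ is closed, then $y\mapsto\rho(y,\operatorname{dist}(y,N))$ maps $Y$ continuously onto $N$. Every nonempty compact convex set is a continuous image of $[0,1]$: follow a curve filling a cube by the nearest point map. This proves (b).

For (c) it suffices to take $k=2$. Suppose that $y^j\in N$, that $y^j\to y$, and that $y'\in Y$ dominates $y$. No point of $Y$ exceeds $y$ in both coordinates, since it would dominate $y^j$ for large $j$. So assume $y'_1>y_1$ and $y'_2=y_2$. For large $j$, $y^j_1<y'_1$ and hence $y^j_2>y_2$. A point of the open segment from $y'$ to $y^j$ near $y'$ then exceeds $y$ in both coordinates, a contradiction. □

For $c\in X$ let $F(c)$ be the smallest face of $X$ containing $c$. It is compact, and it consists of those $x\in X$ for which $c+\delta(c-x)\in X$ for some $\delta>0$ [18, Section 18]. Fixing $\delta=1/n$ gives the set
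$$M(c)=\{x\in X: c+(c-x)/n\in X\},$$
a variant of the Macbeath region. Its advantage over $F(c)$ is that the condition $x\in M(c)$ is closed and convex in $(x,c)$ jointly.

A *maximal efficient face* is a face of $X$ which is maximal among those contained in $E$; see also [19].

PROPOSITION 2.5. *(a) If $c\in E$, then $c\in M(c)\subseteq F(c)\subseteq E$. Hence $E$ is the union of its maximal efficient faces.*

*(b) Every nonempty face $F$ contains a point $c$ with $M(c)=F(c)=F$.*

*(c) If $F(c)$ and $F(c')$ are maximal efficient faces and $[c,c']\subseteq E$, then $F(c)=F(c')$.*

*Proof.* If $x\in F(c)$, then $c=\lambda x+(1-\lambda)y$ with $y\in X$ and $0<\lambda\leqslant 1$. If $x'$ dominated $x$, then $\lambda x'+(1-\lambda)y$ would dominate $c$. This gives the inclusions in (a). Maximal faces exist because a proper subface has smaller dimension.

The centroid $c$ of a $j$-dimensional compact convex set $F$, $j\geqslant1$, satisfies $c+(c-x)/j\in F$ for all $x\in F$ [20, Section 2.3]. Hence $F\subseteq M(c)\subseteq F(c)\subseteq F$. The case $j=0$ is immediate.

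In (c), the smallest face containing $(c+c')/2$ lies in $E$ and contains both faces. □

A point as in (b) is called a *center* of $F$. By (b) and (c), a convex efficient set is a single face and is therefore compact.

DEFINITION 2.1. Let $X$ be semialgebraic. The centers of maximal efficient faces form a semialgebraic set, on which $F(c)=F(c')$ is a semialgebraic equivalence relation. Let $\Gamma$ be a semialgebraic set of representatives, and put $d=\dim\Gamma$.

Any two choices of $\Gamma$ are in semialgebraic bijection, so $d$ is well defined. It counts the parameters needed to list the maximal efficient faces. For a polytope, $d=0$.

## 3. Auxiliary Problems

Three programs are now constructed, one convex, one linear and one semidefinite. The efficient set of each sweeps through a prescribed collection of points.

One observation is used repeatedly. Suppose that the criteria are $(p,q)$, with $q$ scalar, and that the maximum of $q$ for given $p$ is a strictly decreasing function of the vector $p$. Then a point is efficient exactly when $q$ attains this maximum.

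For a continuous map $\gamma$ on $[0,1]$, let $K(\gamma)$ be the convex hull of the points $(t,-t^2,\gamma(t))$. Write its points as $w=(w_1,w_2,w_3)$, where $w_3$ is a vector.

PROPOSITION 3.1. *The only point $w\in K(\gamma)$ with $(w_1,w_2)\geqslant(t,-t^2)$, where $0\leqslant t\leqslant1$, is $(t,-t^2,\gamma(t))$. These points form the efficient set for the criteria $(w_1,w_2)$.*

*Proof.* By strict concavity, $w_2\leqslant-w_1^2$ on $K(\gamma)$, with equality only on the curve. Moreover, $-t^2$ is strictly decreasing on $[0,1]$. □

The second program uses a Klee–Minty cube. Such cubes are known to have plane projections showing all their vertices [11]. The version below rests on the expansion of a parabola in tent maps, which is also used in [21]. Let $v_0=1/2$, and for $v\in R^r$ and $1\leqslant i\leqslant r$ put
$$\sigma_i(v)=v_i-\tfrac12v_{i-1},\qquad \tau_i(v)=1-v_i-\tfrac12v_{i-1}.$$
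Let
$$G=\{v:\sigma_i(v)\geqslant0,\ \tau_i(v)\geqslant0\text{ for all }i\},\qquad
\theta(v)=v_r-4^{-r-1}-\sum_{i=1}^r4^{i-r-1}v_{i-1}.$$

PROPOSITION 3.2. *(a) The vertices of $G$ correspond bijectively to the patterns $\omega\in\{0,1\}^r$, with $\sigma_i=0$ if $\omega_i=0$ and $\tau_i=0$ if $\omega_i=1$. At a vertex the other of these two numbers is at least $2^{-r}$. The vertices can be numbered so that $v^j_r=(2j+1)2^{-r-1}$ for $0\leqslant j<2^r$.*

*(b) The efficient set of $G$ for the criteria $(v_r,-\theta(v))$ is the union of the segments $[v^j,v^{j+1}]$. Consecutive patterns differ in exactly one place.*

*(c) Let $\bar v$ be a vertex, $t=\bar v_r$ and $\Delta(v)=\theta(v)-2tv_r+t^2$. Then $\Delta(\bar v)=0$ and $\Delta\geqslant0$ on $G$. If $\sigma_i(\bar v)=0$, then $\sigma_i\leqslant4^r\Delta$ on $G$.*

*Proof.* By induction, $2^{-i-1}\leqslant v_i\leqslant1-2^{-i-1}$ on $G$. Hence
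$$2^{-r}\leqslant\sigma_i+\tau_i=1-v_{i-1}\leqslant1.$$
So at most one constraint of each pair is tight, and at a vertex exactly one is. Each pattern determines a vertex recursively. At a vertex, $v_i$ is an odd multiple of $2^{-i-1}$ and $v_{i-1}=\min\{2v_i,2-2v_i\}$. Thus $v_r$ determines the vertex, and (a) follows by counting.

Multiply the identity
$$\sigma_i\tau_i=v_i(1-v_i)-\tfrac14v_{i-1}(1-v_{i-1})-\tfrac14v_{i-1}$$
by $4^{i-r}$ and sum over $i$. The result is
$$\theta(v)=v_r^2+\sum_{i=1}^r4^{i-r}\sigma_i(v)\tau_i(v).$$
The criteria therefore map the vertices to distinct points $(t,-t^2)$ with $0<t<1$. The nondominated outcomes form the polygonal path through these points. The preimage of one of its segments is a face with just the vertices $v^j$ and $v^{j+1}$, hence an edge. Along an edge $r-1$ constraints with distinct indices are tight. This proves (b).

At a vertex other than $\bar v$, $\Delta=(v_r-t)^2\geqslant4^{-r}$ and $\sigma_i\leqslant1$. Since $\Delta$ and $\sigma_i$ are affine, (c) follows. □

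The third program requires two lemmas. For $j\geqslant2$, write the points of $I=[0,1]^j$ as $\xi=(h,s,y)$, with $h$ and $s$ scalar, and put
$$I_0=\{\xi\in I: s>0\text{ or }h=0\}.$$

LEMMA 3.1. *Let $j\geqslant2$, and let $S$ be a nonempty bounded connected semialgebraic set of dimension at most $j$. There is a continuous semialgebraic map $\psi:I\to\operatorname{cl}S$ with $\psi(I_0)=S$.*

*Proof.* After triangulating, assume that $\operatorname{cl}S$ is a simplicial complex and that $S$ is a union of open simplices. Call a continuous semialgebraic map $I\to\operatorname{cl}S$ a *block* if it maps $\{s>0\}$ into $S$ and is constant, with a value in $S$, on each of the facets $h=0$ and $h=1$. The image of $\{s>0\}$ is its *range*.

A semialgebraic path in $S$, regarded as a function of $h$, is a block. Finitely many blocks can be joined in the variable $h$, with such paths inserted between them, to form one block. It therefore suffices to cover $S$ by finitely many ranges.

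Let $\Sigma$ be a simplex whose relative interior lies in $S$, and let $b$ be its barycenter. Let $T$ be a facet of $\Sigma$, or $T=\Sigma$ if $\Sigma$ is a point. Since $\dim T\leqslant j-1$, some polynomial map takes $[1/3,2/3]\times[0,1]^{j-2}$ onto $T$. Extend it to $\beta:[0,1]^{j-1}\to\Sigma$ by interpolating linearly in $h$ to the value $b$ at $h=0$ and $h=1$. Then
$$\xi\mapsto sb+(1-s)\beta(h,y)$$
is a block. Its range contains $sb+(1-s)t$ for all $t\in T$ and $0<s\leqslant1$. As $T$ varies, these points cover the relative interior of $\Sigma$. □

The next lemma uses the moment relaxations of Lasserre [22]. Such a relaxation need not describe the convex hull of a set. It is needed here only where certain variances vanish.

LEMMA 3.2. *Let $W$ be a nonempty compact semialgebraic set, with coordinates $w_i$. There is a compact spectrahedron $\Lambda$ of linear functionals $L$, defined on a space of polynomials containing the quadratics in $w$, with the following properties.*

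*(a) $L(1)=1$ and $L(w_i^2)\geqslant L(w_i)^2$ for all $L\in\Lambda$.*

*(b) For each $\bar w\in W$, some $L\in\Lambda$ agrees on the quadratics in $w$ with evaluation at $\bar w$.*

*(c) Let $L\in\Lambda$ satisfy $L(w_i^2)=L(w_i)^2$ for $i\in J$. If exactly one $\bar w\in W$ has $\bar w_i=L(w_i)$ for all $i\in J$, then $L(w)=\bar w$.*

*Proof.* Write $W$ as a finite union of sets $\{w:f_{i1}(w)\geqslant0,\ldots,f_{iq}(w)\geqslant0\}$, and put
$$f(w,y)=\prod_i\sum_{j=1}^q\big(f_{ij}(w)-y_j^2\big)^2.$$
The real zero set $V$ of $f$ is compact and projects onto $W$.

The real Nullstellensatz with degree bounds [23] provides an integer $B$, depending only on the degree and number of variables of $f$, with the following property. Let $\tilde f$ have no more variables and no larger degree than $f$, and let a polynomial $u$ of degree one vanish at the real zeros of $\tilde f$. Then
$$u^{2\nu}+\sum_i s_i^2=a\tilde f\tag{3.1}$$
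for some $1\leqslant\nu\leqslant B$ and polynomials $s_i$, $a$ of degree at most $B$.

Put $r=B+\deg f$. Let $\Lambda$ consist of the functionals on polynomials in $(w,y)$ of degree at most $2r$ such that

- $L(1)=1$, and $L(s^2)\geqslant0$ whenever $\deg s\leqslant r$;
- $L(af)=0$ whenever $\deg a\leqslant B$;
- $|L(\mu)|\leqslant\max_V|\mu|$ for every monomial $\mu$ of degree at most $2r$.

This is a compact spectrahedron containing the evaluations at points of $V$. Each $L\in\Lambda$ satisfies $L(ss')^2\leqslant L(s^2)L(s'^2)$ for $s,s'$ of degree at most $r$. Hence (a) and (b) hold.

For (c), let $\tilde f$ result from $f$ by setting $w_i=\bar w_i$ for $i\in J$. Let $u=w_l-\bar w_l$ with $l\notin J$. By uniqueness of $\bar w$, $u$ vanishes at the real zeros of $\tilde f$, so (3.1) holds. Now
$$a(f-\tilde f)=\sum_{i\in J}(w_i-\bar w_i)a_i,\qquad \deg a_i\leqslant r.$$
Since $L((w_i-\bar w_i)^2)=0$, the functional $L$ vanishes on each term. Therefore $L(a\tilde f)=L(af)=0$, and (3.1) gives $L(u^{2\nu})=0$. For $2\leqslant i\leqslant\nu$,
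$$L(u^{2i-2})^2\leqslant L(u^{2i})L(u^{2i-4}).$$
Descending in $i$ yields $L(u^2)=0$, and so $L(u)=0$. □

PROPOSITION 3.3. *Let $S$ be a nonempty bounded connected semialgebraic set of dimension at most $j$. If $j\geqslant2$, or if $j=1$ and $S$ is closed, then $S$ has a semidefinite lift with $j+1$ criteria.*

*Proof.* First let $j=1$. Then $S$ triangulates as a finite connected graph, so it is the image of a continuous semialgebraic map $\psi$ on $[0,1]$. Apply Lemma 3.2 to the graph of $\psi$, with coordinates $(t,c)$. Take
$$K=\{L\in\Lambda:0\leqslant L(t)\leqslant1\},\qquad DL=(L(t),-L(t^2)),\qquad \pi L=L(c).$$
By (a) and (b) of the lemma, $L$ is efficient exactly when $L(t^2)=L(t)^2$, and every value of $L(t)$ in $[0,1]$ occurs. By (c), such an $L$ has $\pi L=\psi(L(t))$.

Now let $j\geqslant2$ and take $\psi$ from Lemma 3.1. Put
$$p(\xi)=(\sqrt{hs},\,1-s,\,y),\qquad \Omega=\{p\in[0,1]^j:p_1^2+p_2\leqslant1\}.$$
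On $\Omega$ define $\eta(p)=p_1^2/(1-p_2)$ if $p_2<1$, and $\eta(p)=0$ if $p_2=1$. The map $\xi\mapsto p(\xi)$ takes $I_0$ bijectively onto $\Omega$, and $h=\eta(p(\xi))$ on $I_0$. The function $\eta$ is nondecreasing on $\Omega$, so $-\eta(p)-\|p\|^2$ is strictly decreasing there.

Apply Lemma 3.2 to $W=\{(p(\xi),h,\psi(\xi)):\xi\in I\}$, with coordinates $(p,h,c)$. Write $\bar p=L(p)$ and $\bar h=L(h)$. Let $K$ consist of the $L\in\Lambda$ with
$$\bar p\in[0,1]^j,\qquad L(h^2)\leqslant\bar h,\qquad
\begin{pmatrix}\bar h&\bar p_1\\ \bar p_1&1-\bar p_2\end{pmatrix}\succeq0.$$
The evaluations at points of $W$ satisfy these conditions. Take
$$DL=\Big(\bar p,\ -\bar h-\sum_iL(p_i^2)\Big),\qquad \pi L=L(c).$$

On $K$, $\bar h^2\leqslant L(h^2)\leqslant\bar h$, so $0\leqslant\bar h\leqslant1$. The matrix condition then gives $\bar p\in\Omega$ and $\bar h\geqslant\eta(\bar p)$. Hence the last criterion is at most $-\eta(\bar p)-\|\bar p\|^2$. For each $\bar p\in\Omega$ this bound is attained, by evaluation at the point of $W$ belonging to the unique $\xi\in I_0$ with $p(\xi)=\bar p$. Thus $L$ is efficient exactly when
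$$\bar h=\eta(\bar p)\quad\text{and}\quad L(p_i^2)=\bar p_i^2\ \text{ for all }i.$$

Let $L$ be efficient. If $\bar p_2<1$, only one point of $W$ has $p=\bar p$. If $\bar p_2=1$, then $\bar h=0$ and $L(h^2)=0$, and only one point of $W$ has $(p,h)=(\bar p,0)$. In either case Lemma 3.2(c) gives $\pi L=\psi(\xi)$ for the above $\xi\in I_0$. Therefore $\pi(E(K,D))=\psi(I_0)=S$. □

## 4. Main Results

Three theorems are proved in this section. The first allows arbitrary lifts. The second treats semialgebraic and semidefinite lifts, and the third gives an explicit linear lift.

THEOREM 4.1. *The least number of criteria in a lift of $E$ is $\kappa$.*

*Proof.* An efficient set with one criterion is convex. One with at most two criteria is compact, by Proposition 2.4(c). Both properties pass to linear images, so at least $\kappa$ criteria are needed.

If $\kappa=1$, then $E$ is compact and convex, and it is its own lift with a constant criterion.

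If $\kappa=2$, let $\gamma$ map $[0,1]$ continuously onto $C(E)$, by Proposition 2.4(b). Consider
$$\{(x,w)\in X\times K(\gamma):Cx=w_3\}$$
with the criteria $(w_1,w_2)$. By Propositions 2.2 and 3.1, its efficient points are the points $(x,t,-t^2,\gamma(t))$ with $x\in X$ and $Cx=\gamma(t)$. They project onto $E$.

In general, let $\gamma$ map $[0,1]$ continuously onto $X$. Form $K^+$ from $K(\gamma)$ and $z(w)=w_3$, with the three criteria
$$w_1,\qquad w_2,\qquad e^TC(x-w_3).$$
By Proposition 2.3 its efficient set projects into $E$. Conversely, let $\bar x=\gamma(t)\in E$ and $\bar w=(t,-t^2,\bar x)$. Suppose that $(x,w)\in K^+$ is at least as good as $(\bar x,\bar w)$ in the first two criteria. Then $w=\bar w$ by Proposition 3.1. The third criterion is therefore at most $g(\bar x)=0$, which is its value at $(\bar x,\bar w)$. Hence $(\bar x,\bar w)$ is efficient. □

This proof uses space-filling curves. The next theorem gives the exact cost of insisting on a finite algebraic description.

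THEOREM 4.2. *Let $X$ be semialgebraic. The least number of criteria in a semialgebraic lift of $E$ is*
$$\max\{d+1,\kappa\}.$$
*If $X$ is a linear image of a compact spectrahedron, then a semidefinite lift attains this number.*

*Proof.* Let $(K,D,\pi)$ be a semialgebraic lift with $l$ criteria. Theorem 4.1 gives $l\geqslant\kappa$. Choose a semialgebraic map $w:\Gamma\to E(K,D)$ with $\pi w(c)=c$.

Suppose that $Dw(c)=Dw(c')$. Then the segment from $w(c)$ to $w(c')$ is efficient, so $[c,c']\subseteq E$. Proposition 2.5(c) gives $c=c'$. Thus $c\mapsto Dw(c)$ is injective. Its image has empty interior in $R^l$, since none of its points dominates another. Therefore $d\leqslant l-1$.

For the converse, first let $\kappa=1$. Then $d=0$ and $E=M(c)$ for a center $c$. The set
$$\{(x,x')\in X\times X:x+nx'=(n+1)c\},$$
with a constant criterion and the projection onto $x$, is a lift.

Now let $\kappa\geqslant2$ and $j=\max\{d+1,\kappa\}-1$. Start from $\Gamma$, or from $\operatorname{cl}\Gamma$ if $E$ is closed, and join its components by finitely many semialgebraic paths in $E$. This is possible by Proposition 2.4(a). The result is a connected semialgebraic set $S$ with
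$$\Gamma\subseteq S\subseteq E,\qquad \dim S\leqslant\max\{d,1\}\leqslant j.$$
If $j=1$, then $\kappa=2$ and $S$ is closed. So Proposition 3.3 provides a semidefinite lift $(K,D,\pi)$ of $S$ with $j+1$ criteria. Put
$$K'=\{(x,x',w)\in X\times X\times K: x+nx'=(n+1)\pi w\},$$
with the criteria $Dw$.

If $w\in E(K,D)$, then $\pi w\in X$ and $(\pi w,\pi w,w)\in K'$. By Proposition 2.2, the efficient points of $K'$ are exactly those with $w\in E(K,D)$. Their $x$-components form the set $\bigcup_{c\in S}M(c)$. By Proposition 2.5(a) this set lies in $E$. It equals $E$ because $S$ contains a center of every maximal efficient face.

Both lifts are semialgebraic. If $X$ is a linear image of a compact spectrahedron, replace the two copies of $X$ by copies of that spectrahedron. The lifts then become semidefinite. □

COROLLARY 4.1. *A set has a semidefinite lift if and only if it is nonempty, bounded, connected and semialgebraic.*

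*Proof.* Necessity follows from Propositions 2.1 and 2.4(a), since projections preserve these properties. Sufficiency is Proposition 3.3. □

Remark 4.1. Scheiderer [13] has shown that some compact convex semialgebraic sets are not linear images of spectrahedra. Such sets have no semidefinite lift with one criterion. By Corollary 4.1 the obstruction disappears when several criteria are allowed. Of the four properties listed, none is convexity.

EXAMPLE 4.1. Let $X=\{x\in R^k:x\geqslant0,\ \|x\|\leqslant1\}$, with $k\geqslant2$, and let $C$ be the identity. The maximal efficient faces are the points of $X$ on the unit sphere, so $d=k-1$ and $\kappa=2$. There is a lift with two criteria, but no semialgebraic lift has fewer than $k$.

Now take the product of this program with any multiple objective linear program over a polytope. Neither $d$ nor $\kappa$ changes. A semidefinite lift with $k$ criteria still exists, however many criteria the second factor has.

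EXAMPLE 4.2. Let $X$ be the convex hull of $(1,0,1)$ and the arc $(\cos t,\sin t,0)$, $0\leqslant t\leqslant\pi/2$, and let $C$ be the identity. The maximal efficient faces are the segments from $(1,0,1)$ to the points of the arc with $t>0$. The point $(1,0,0)$ is dominated. Hence $d=1$ and $\kappa=3$, so $\kappa$ can exceed $d+1$ even when $d>0$.

For polytopes, Benson's term in Proposition 2.3 can be absorbed into another criterion with a small weight. This plays the part of the exact penalty in [5].

THEOREM 4.3. *Let $X=\{x:Ax\leqslant b\}$ be a nonempty polytope, where $A$ has rows $a_1,\ldots,a_m$. Use $\sigma_i$, $\tau_i$ and $\theta$ with $r=m$. For all sufficiently large $U$, the efficient set of the biobjective linear program*
$$\text{VMAX}\ \Big(v_m,\ -\theta(v)+8^{-m}U^{-2}\,e^TC(x-z)\Big)$$
*subject to*
$$Ax\leqslant b,\quad Cx\geqslant Cz,\quad 0\leqslant b_i-a_iz\leqslant2^mU\sigma_i(v),\quad \tau_i(v)\geqslant0\quad(1\leqslant i\leqslant m)$$
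*projects exactly onto $E$ under $(x,z,v)\mapsto x$. The program has $2n+m$ variables and $4m+k$ inequalities. If $A,b,C$ are integral with entries of absolute value at most $H$, then $U=k(n+1)!\,H^{n+1}$ suffices.*

*Proof.* The constraints imply $x,z\in X$ and $v\in G$. By Proposition 2.3, the efficient set projects into $E$.

Conversely, let $\bar x\in E$ and $J=\{i:a_i\bar x=b_i\}$. The point $\bar x$ solves (2.1) for $z=\bar x$. By linear programming duality the system
$$u^TA=(e+p)^TC,\qquad u\geqslant0,\quad p\geqslant0,\qquad u_i=0\ \ (i\notin J)$$
has a solution. Fix a basic solution for each $J$ that occurs. Take $U$ at least as large as all the resulting norms $\|u\|_1$ and all slacks $b_i-a_ix$ on $X$.

For integral data, Cramer's rule bounds $\|u\|_1$ by $n\cdot n!\,kH^n$. It bounds the coordinates of the vertices of $X$ by $n!\,H^n$, and hence the slacks by $(n+1)!\,H^{n+1}$. So the stated $U$ suffices.

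Let $\bar v$ be the vertex of $G$ with $\sigma_i(\bar v)=0$ exactly for $i\in J$. Since $\sigma_i(\bar v)\geqslant2^{-m}$ for the other indices, $(\bar x,\bar x,\bar v)$ is feasible. Take $t$ and $\Delta$ as in Proposition 3.2(c). Every feasible $(x,z,v)$ satisfies
$$\begin{aligned}
e^TC(x-z)&\leqslant(e+p)^TC(x-z)=u^TA(x-z)\\
&\leqslant\sum_{i\in J}u_i(b_i-a_iz)\\
&\leqslant2^mU\sum_{i\in J}u_i\sigma_i(v)\ \leqslant\ 8^mU^2\Delta(v).
\end{aligned}$$
The sum of the two criteria with the positive weights $2t$ and $1$ is therefore
$$t^2-\Delta(v)+8^{-m}U^{-2}e^TC(x-z)\leqslant t^2.$$
Equality holds at $(\bar x,\bar x,\bar v)$, so this point is efficient. □

Together with Theorem 4.1, and the fact that a convex $E$ is a face of $X$, this proves the last row of the table in Section 1.

Remark 4.2. The order of the size is optimal. Let $X$ be the product of $s$ copies of
$$\{x\in R^2:x\geqslant0,\ 2x_1+x_2\leqslant3,\ x_1+2x_2\leqslant3\},$$
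and let $C$ be the identity. Then $m+k=6s$, and there are $2^s$ maximal efficient faces. By Proposition 2.5(c), the image of an efficient face of a lift contains at most one point of $\Gamma$. A polytope defined by $m'$ inequalities has at most $2^{m'}$ nonempty faces. Hence every linear lift needs at least $(m+k)/6$ inequalities.

## 5. Numerical Aspects

For rational data the program in Theorem 4.3 can be written down in polynomial time, and it does not involve $\varphi$. Any method which solves $(P)$ globally for two linear criteria, and for all linear (or all concave, or all convex) $\varphi$, therefore solves the same class for any number of criteria.

Remark 5.1. The reduction concerns global optima only. The lifted function $\varphi\circ\pi$ need not be a function of the two new criteria, so methods which require this do not transfer. No size bound is claimed for the semidefinite lifts of Section 4.

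It remains to determine which sets have small linear lifts. Connectedness is necessary. The following effective form of connectedness is necessary and sufficient.

DEFINITION 5.1. A *tour* of $S\subseteq R^n$ is a Boolean circuit which, given the $r$ binary digits of $j$, outputs an integral system of linear inequalities in variables $(x,y)$. The numbers of rows, columns and digits are fixed. Each system must define a nonempty polytope, and the projections $S_j$ of these polytopes onto $x$ must satisfy
$$S_0\cup\cdots\cup S_{2^r-1}=S,\qquad S_j\cap S_{j+1}\neq\emptyset\quad(0\leqslant j<2^r-1).$$

THEOREM 5.1. *A rational linear lift of $S$, with any number of criteria, can be converted in polynomial time into a tour of $S$. A tour of $S$ can be converted in polynomial time into a rational linear lift with two criteria.*

*Proof.* Standard facts on linear programming and continued fractions [24] are used, together with the conversion of polynomial-time algorithms into circuits.

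Let $(K,D,\pi)$ be a rational linear lift. By Theorem 4.3, assume that it has two criteria. For $0<\lambda<1$, let $F_\lambda$ be the face of $K$ maximizing $\lambda D_1+(1-\lambda)D_2$. These faces have union $E(K,D)$. On each open interval free of breakpoints, $F_\lambda$ is constant and is contained in the faces at those endpoints which lie in $(0,1)$. A breakpoint is a weight at which two vertices with different outcomes tie. Its denominator is therefore at most $2^q$, for a computable $q$ of polynomial magnitude.

Let $r=2q+1$. Each interval $[j2^{-r},(j+1)2^{-r}]$ contains at most one fraction in $(0,1)$ with denominator at most $2^q$. Let $\lambda_j$ be this fraction if it exists, and the midpoint otherwise. The $\lambda_j$ are nondecreasing and include every breakpoint. Hence the faces $F_{\lambda_j}$ cover $E(K,D)$, and consecutive ones meet. A system for $F_{\lambda_j}$ can be computed from $j$ in polynomial time. Adding the equations $x=\pi w$ gives a tour.

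Conversely, let a tour be given. Linear programming finds a point of $S_j\cap S_{j+1}$ in polynomial time. Insert this point, as a singleton, between $S_j$ and $S_{j+1}$, and repeat the last set. After renumbering, it may be assumed that $r\geqslant1$ and
$$\operatorname{conv}(S_j\cup S_{j+1})\subseteq S.\tag{5.1}$$
Let $\omega^j$ be the pattern of the vertex $v^j$ in Proposition 3.2. Since $j$ is computable from $\omega^j$, the circuit may be assumed to take $\omega^j$ as its input and to consist of NAND gates.

Form a polytope $Q$ as follows. Give each input and each gate a variable in $[0,1]$, the inputs being $\omega$. For a gate $o$ with inputs $a,b$, impose
$$o\geqslant1-a,\qquad o\geqslant1-b,\qquad o\leqslant2-a-b.$$
Cramer's rule gives a bound $B$, of polynomial length, on the coordinates of all the polytopes in the tour. For each coordinate $\zeta$ of $(x,y)$ impose $|\zeta|\leqslant B$. Write each coefficient of the output system as a linear combination of output bits. Impose that system, replacing each product $o\zeta$ by a variable $\chi$ subject to
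$$|\chi|\leqslant Bo,\qquad |\chi-\zeta|\leqslant B(1-o).$$
For $\omega=\omega^j$ all gates and products take their correct values. So the section of $Q$ at $\omega^j$ projects onto $S_j$.

Next let
$$Q^*=\bigcap_{i=1}^r\operatorname{conv}\{w\in Q:\omega_i\in\{0,1\}\}.$$
This is the lift-and-project closure of $Q$, which has a bounded extended formulation of polynomial size [25]. It contains all points of $Q$ with binary $\omega$. Suppose that a point of $Q^*$ has $\omega\in[\omega^j,\omega^{j+1}]$, where the two patterns differ in place $i$. By the $i$th condition, it is a convex combination of points of $Q$ lying over $\omega^j$ and $\omega^{j+1}$. Its $x$-component then lies in $S$, by (5.1).

Finally, add variables $v\in G$ and the constraints
$$\omega_i\leqslant2^r\sigma_i(v),\qquad 1-\omega_i\leqslant2^r\tau_i(v),$$
and take the criteria $(v_r,-\theta(v))$. At $v=v^j$ the constraints hold exactly when $\omega=\omega^j$, so the feasible $x$ form $S_j$. For $v\in[v^j,v^{j+1}]$ feasible points exist by convexity, and the constraints force $\omega\in[\omega^j,\omega^{j+1}]$. By Propositions 2.2 and 3.2(b), the efficient set consists of the feasible points over these segments. It projects onto $S$. □

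EXAMPLE 5.1. Let $S\subseteq R^n$ be the traveling salesman polytope of a complete graph, and fix one of its vertices $x^0$. Let $j$ encode $n+1$ binary vectors. Let $S_j$ be the convex hull of $x^0$ and those of the vectors which represent Hamiltonian cycles. By Carathéodory's theorem this defines a tour, and it has polynomial size. Thus $S$ has a linear lift of polynomial size with two criteria. With one criterion, no lift of polynomial size exists [14].

The last result shows that, under a standard complexity assumption, the tour condition is stronger than connectedness together with a short description. For a 3-CNF formula $\Phi$, let $S(\Phi)$ consist of the vertices of the unit cube which satisfy $\Phi$ and the edges joining two such vertices.

COROLLARY 5.1. *If every nonempty connected $S(\Phi)$ has a rational linear lift of size polynomial in the length of $\Phi$, then $\mathrm{PSPACE}=\Sigma_3^p$.*

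*Proof.* Deciding whether $S(\Phi)$ is connected is PSPACE-complete [26], and emptiness can be decided in coNP. By the hypothesis and Theorem 5.1, a nonempty $S(\Phi)$ is connected if and only if there is a circuit of polynomial size with two properties:

- for all $j$, the set $S_j$ is nonempty, lies in $S(\Phi)$, and meets $S_{j+1}$ when the latter is defined;
- every satisfying assignment lies in some $S_j$.

For given $j$, the first property is checked by linear programming. Indeed, a convex subset of the cube lies in $S(\Phi)$ exactly when the smallest face of the cube containing it does. Hence connectedness belongs to $\Sigma_3^p$. □
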